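# Sharp bounds on the relative stability radius of extreme solutions over a fixed Boolean feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stability radius of the set of extreme solutions of a non-trivial multicriteria linear problem never exceeds the smallest $l_p$ norm $\eta$ of a criterion. We determine, up to absolute constant factors, how far this bound can be improved when a Boolean feasible set is fixed and the criteria are arbitrary. With $n$ variables and $2\le m\le n$ criteria, every feasible set admits a problem whose radius is at least $((m-1)/n)^{\gamma}\eta$, where $\gamma=\frac{p-1}{p(p+1)}$. On some feasible sets, every non-trivial problem has radius $O((m/n)^{\gamma})\eta$. For one criterion the sharp factor is $n^{-\min\{1/p,\,1-1/p\}}$, and it stays the same for up to $10^{-6}n$ criteria of equal norm. In the Euclidean case, a second criterion of unrestricted norm thus changes the answer from $n^{-1/2}$ to $n^{-1/6}$. The extremal feasible sets are built from error-correcting codes.

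**Keywords:** sensitivity analysis; multiple criteria; extreme solutions; stability radius; Boolean programming; covering codes

## 1. Introduction

The coefficients of a discrete optimization model are seldom known exactly. Quantitative stability analysis measures the admissible error by the stability radius, the size of the smallest perturbation that creates a new optimal solution. For scalar problems, formulae and algorithms for such radii are given in Sotskov, Leontev and Gordeev (1995) and in Chakravarti and Wagelmans (1998). More recently, Friedlander (2026) proved lower bounds for arbitrary Boolean feasible sets when the costs contain Gaussian noise.

Emelichev and Nikulin (2018) studied the extreme solutions of a multicriteria integer linear problem, that is, the solutions minimizing at least one criterion. They proved a lower bound on the stability radius, an upper bound $\eta$ equal to the smallest norm of a criterion, and a second upper bound for Boolean problems. Related bounds are known for other types of stability (Bukhtoyarov and Emelichev, 2019; Emelichev and Nikulin, 2019) and for quadratic criteria (Emelichev and Nikulin, 2017).

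Emelichev and Nikulin (2018) show that their upper bounds are attainable by choosing the feasible set and the criteria together. In applications, however, the feasible set is given. We therefore ask whether there are feasible sets on which these bounds can be improved for *all* criteria at once, and by how much. Since the ratio of the radius to $\eta$ is the admissible relative error, this amounts to asking how ill-conditioned the *best* problem on a feasible set can be. We are not aware of earlier results on this question.

For Boolean feasible sets we answer it for every Hölder norm. Maximize the ratio over all non-trivial problems with $m$ criteria, and then minimize over all feasible sets with $n$ variables. Up to absolute constant factors, the result is as follows.

| Criteria | Order of the ratio | Case $p=2$ |
|---|---|---|
| $m=1$ | $n^{-\min\{1/p,\,1-1/p\}}$ | $n^{-1/2}$ |
| $2\le m\le n$, arbitrary norms | $(m/n)^{\frac{p-1}{p(p+1)}}$ | $(m/n)^{1/6}$ |
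| $m\le 10^{-6}n$, equal norms | $n^{-\min\{1/p,\,1-1/p\}}$ | $n^{-1/2}$ |

Section 3 constructs stable problems on an arbitrary Boolean feasible set. Section 4 constructs feasible sets on which nothing essentially better exists. It also shows that, for $1<p<\infty$, both upper bounds of Emelichev and Nikulin (2018) can exceed the radius by a power of $n/m$ for every choice of criteria.

## 2. Problem formulation and basic definitions

Let $N_n=\{1,\dots,n\}$ and $\mathbf E^n=\{0,1\}^n$, where $n\ge2$. Let $X\subseteq\mathbf E^n$, $|X|\ge2$, be a feasible set. For a row $c\in\mathbf R^n$, let $F(c)$ be the set of minimizers of $cx$ over $X$. Given a matrix $C\in\mathbf R^{m\times n}$ with rows $C_i$, the problem $Z^m(C)$ asks for the set of *extreme solutions*

$$E^m(C)=\bigcup_{i\in N_m}F(C_i).$$

The problem is *non-trivial* if $E^m(C)\ne X$. In that case no row of $C$ is zero.

For $p,q\in[1,\infty]$, put $\|C\|_{pq}=\|(\|C_1\|_p,\dots,\|C_m\|_p)\|_q$. The *stability radius* of a non-trivial problem is

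$$\rho^m(p,q)=\inf\{\|C'\|_{pq}:\ E^m(C+C')\not\subseteq E^m(C)\}.$$

Let $p^*$ be the exponent conjugate to $p$. Throughout the paper,

$$\alpha=\frac1p,\qquad \beta=\frac1{p^*}=1-\alpha,\qquad \nu=\min\{\alpha,\beta\},\qquad \gamma=\frac{\alpha\beta}{1+\alpha}=\frac{p-1}{p(p+1)},$$

with $\alpha=\gamma=0$ for $p=\infty$. All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute. In particular, they do not depend on $p$.

Theorem 1 of Emelichev and Nikulin (2018) states that every non-trivial Boolean problem satisfies

$$\phi^m(p)\le\rho^m(p,q)\le\psi^m(p):=\min\{n^{\alpha}\phi^m(\infty),\ \eta^m(p)\},\tag{1}$$

where

$$\phi^m(p)=\min_{i\in N_m}\ \min_{x\in X\setminus E^m(C)}\ \max_{x'\in X\setminus\{x\}}\frac{C_i(x-x')}{\|x-x'\|_{p^*}},\qquad \eta^m(p)=\min_{i\in N_m}\|C_i\|_p .$$

We call $\rho^m(p,q)/\eta^m(p)$ the *relative stability radius*. For $R\in[1,\infty]$, let $\kappa_R^m(X,p)$ be its supremum over all non-trivial problems $Z^m(C)$ on $X$ with $\max_i\|C_i\|_p\le R\,\eta^m(p)$. By Lemma 1 below, it does not depend on $q$. Thus $\kappa^m_\infty(X,p)$ is the best constant that can be placed in front of $\eta^m(p)$ in (1) once $X$ is known, while $R=1$ corresponds to criteria of equal norm. We study

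$$K_R(n,m,p)=\min\{\kappa^m_R(X,p):\ X\subseteq\mathbf E^n,\ |X|\ge2\}.$$

By (1), these numbers are at most 1. They are non-decreasing in $m$, because rows may be repeated.

For $x\in X$, define the distance familiar from inverse optimization (Ahuja and Orlin, 2001):

$$r(c,x)=\min\{\|c'\|_p:\ x\in F(c+c')\}.$$

The minimum exists, since the admissible rows $c'$ form a closed set containing $-c$.

**Lemma 1** *For a non-trivial problem,*

$$\rho^m(p,q)=\min_{i\in N_m}\ \min_{x\in X\setminus E^m(C)}r(C_i,x).\tag{2}$$

*Moreover, for every row $c$, every $x\in X$ and every $y\in\operatorname{conv}X$ with $y\ne x$,*

$$r(c,x)\ge\frac{c(x-y)}{\|x-y\|_{p^*}}.\tag{3}$$

**Proof** If $x\in F(C_i+C_i')$, then $\|C'\|_{pq}\ge\|C'_i\|_p\ge r(C_i,x)$, and equality can be reached by perturbing row $i$ alone. This gives (2). If $x\in F(c+c')$, then $(c+c')(x-y)\le0$, and (3) follows from Hölder's inequality. □

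We shall use two operations on feasible sets.

- *Complementing* a variable replaces $x_j$ by $1-x_j$ and changes the sign of column $j$. It preserves the radius and the row norms.
- *Padding* replaces $X$ by $X\times\{(0,\dots,0)\}$. A problem on the padded set has the same radius and the same $\phi^m$ as the problem on $X$ obtained by deleting the extra columns. This deletion does not increase any row norm.

The Hamming distance is denoted by $d(x,y)$, and the number of differences within an index set $S$ by $d_S(x,y)$. Distinct Boolean points satisfy $\|x-y\|_{p^*}=d(x,y)^\beta\le n^\beta$. The unit rows are $\mathbf e_j$, and $\mathbf 1$ is the row of ones.

## 3. Bounds on the relative stability radius

**Theorem 1** *Let $X\subseteq\mathbf E^n$, $|X|\ge2$, and $p,R\in[1,\infty]$. For every $m\ge1$,*

$$\kappa^m_R(X,p)\ge n^{-\nu}.\tag{4}$$

*If $2\le m\le n+1$, then also*

$$\kappa^m_R(X,p)\ge\min\Big\{Rn^{-\beta},\ \Big(\frac{m-1}{n}\Big)^{\gamma}\Big\}.\tag{5}$$

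**Proof** It suffices to prove (4) for $m=1$. If $x_j$ is not constant on $X$, then by Lemma 1 the row $\mathbf e_j$ has relative radius at least $n^{-\beta}$. Next, complement variables so that $\mathbf 0\in X$. The row $\mathbf 1$ has norm $n^\alpha$ and the unique minimizer $\mathbf 0$, and (3) gives $r(\mathbf 1,x)\ge\|x\|_1^{\alpha}\ge1$ for $x\ne\mathbf 0$. Its relative radius is therefore at least $n^{-\alpha}$. This proves (4).

It suffices to prove (5) for finite $R$. Let $\Delta$ be the largest Hamming distance between two points of $X$, and put $k=\min\{m-1,\Delta\}$. Choose a set $J$ of $k$ coordinates in which two such points differ. After complementing variables, both sets

$$A=\{x\in X:\ x_j=0\ \text{ for all } j\in J\},\qquad B=\{x\in X:\ x_j=1\ \text{ for all } j\in J\}$$

are non-empty. Define

$$D=\max_{y\in A}\ \min_{b\in\operatorname{conv}B}\|y-b\|_{p^*},$$

so that $0<D\le\Delta^\beta$. We construct two problems, each with $k$ rows of norm $R$ and one row of norm 1. The first has a large radius when $D$ is small, and the second when $D$ is large.

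*The first problem* has the rows $-R\mathbf e_j$, $j\in J$, and $c=-k^{-\alpha}\sum_{j\in J}\mathbf e_j$. Its set of non-extreme solutions is $A$. For $y\in A$ and $b\in\operatorname{conv}B$ we have $-R\mathbf e_j(y-b)=R$ and $c(y-b)=k^\beta$. By Lemma 1, its radius is at least

$$\min\{Rn^{-\beta},a_1\},\qquad a_1=k^\beta/D.$$

If $k=\Delta$, then $a_1\ge1$ and (5) follows. So assume $k=m-1$.

*The second problem.* Take a point of $A$ at which the maximum defining $D$ is attained. By complementing variables outside $J$, we may assume that it is $\mathbf 0$. The open $l_{p^*}$ ball of radius $D$ centred at $\mathbf 0$ misses $\operatorname{conv}B$. By separation, there is a row $u$ with $\|u\|_p=1$ and $ux\ge D$ for all $x\in B$. Replacing its entries by their absolute values, we may assume $u\ge0$. Put

$$g=\alpha u+\beta n^{-\alpha}\mathbf 1,\qquad c=g/\|g\|_p .$$

Since $0<\|g\|_p\le1$, the weighted arithmetic–geometric mean inequality gives, for $x\in B$,

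$$cx\ \ge\ \alpha D+\beta n^{-\alpha}\|x\|_1\ \ge\ D^\alpha n^{-\alpha\beta}\|x\|_1^\beta\ =\ (Dn^{-\beta})^\alpha\|x\|_{p^*}.\tag{6}$$

In particular, $F(c)\cap B=\emptyset$. Hence the problem with the rows $R\mathbf e_j$, $j\in J$, and $c$ has $B$ as its set of non-extreme solutions. By (6) and Lemma 1 with $y=\mathbf 0$, its radius is at least

$$\min\{Rn^{-\beta},a_2\},\qquad a_2=(Dn^{-\beta})^\alpha .$$

Finally, $a_1^\alpha a_2=(k/n)^{\alpha\beta}$. Therefore $\max\{a_1,a_2\}\ge(k/n)^{\alpha\beta/(1+\alpha)}$, which proves (5). □

## 4. Bound attainability

We shall use the following Chernoff bound (see Mitzenmacher and Upfal, 2005). If $Y$ is a sum of independent 0–1 random variables and its mean is at least $a$, then

$$\Pr(Y\le a/2)\le e^{-a/8}.\tag{7}$$

Our feasible sets are built from a code whose words are far apart, but which can be reached from any point by a few changes avoiding prescribed positions. Requirements of the latter kind come from coding for defective memories (Kuznetsov and Tsybakov, 1974) and from wet paper codes (see Munuera and Barbier, 2011). The proof below combines the Gilbert–Varshamov argument with a variant of the random translate argument for covering codes (see Cohen et al., 1997).

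**Lemma 2** *Let $t$ be an integer with $1\le t\le10^{-5}n$, and put $h=\lfloor n/400\rfloor$, so that $h\ge250t$. There is a set $G\subseteq\mathbf E^n$ such that:*

*(i) $d(x,y)>t$ for all distinct $x,y\in G$;*

*(ii) for every $w\in\mathbf E^n$ and every $H\subseteq N_n$ with $|H|\le h$, some $x\in G$ agrees with $w$ on $H$ and satisfies $d(x,w)\le4t$.*

**Proof** Put $V=(en/t)^t$ and choose the integer $s$ with $2V\le2^s<4V$. Take independent uniformly distributed vectors $a_1,\dots,a_n\in\mathbf F_2^s$, and let

$$G=\Big\{x\in\mathbf E^n:\ \sum_j x_ja_j=0\Big\}.$$

There are at most $V$ non-zero points with at most $t$ ones, and each lies in $G$ with probability $2^{-s}$. By linearity, (i) fails with probability at most $1/2$.

Fix $H$ with $|H|=h$, and put $g=\lfloor n/(16t)\rfloor$. Reveal the vectors $a_j$, $j\notin H$, one at a time, maintaining two sets $\mathcal A\subseteq\mathcal B\subseteq\mathbf F_2^s$ that are initially $\{0\}$. When $a_j$ is revealed, replace $\mathcal B$ by $\mathcal B\cup(\mathcal A+a_j)$. Call this step *good* if $|\mathcal B|>2^{s-1}$ held before it, or if $\mathcal B$ gains at least $|\mathcal A|/4$ elements. After every $g$ good steps, end the current *round* by replacing $\mathcal A$ with $\mathcal B$.

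If $|\mathcal B|\le2^{s-1}$, the conditional mean of $|(\mathcal A+a_j)\cap\mathcal B|$ is at most $|\mathcal A|/2$. By Markov's inequality, each step is thus good with conditional probability at least $1/3$. The number of good steps stochastically dominates a binomial variable with mean $(n-h)/3\ge n/4$. By (7), except with probability at most $e^{-n/32}$, there are at least $n/8\ge2tg$ good steps.

In that event, let $\mathcal B^*$ be the set $\mathcal B$ at the end of round $2t$. By induction on the rounds, each of its elements is a sum of at most $2t$ vectors $a_j$ with $j\notin H$. Suppose that $|\mathcal B^*|\le2^{s-1}$. Then each of these rounds multiplied $|\mathcal A|$ by at least $1+g/4\ge n/(64t)$, so

$$|\mathcal B^*|\ge\Big(\frac n{64t}\Big)^{2t}=V\Big(\frac{n}{4096\,e\,t}\Big)^t\ge8V>2^s,$$

which is impossible. Hence $|\mathcal B^*|>2^{s-1}$, and consequently $\mathcal B^*+\mathcal B^*=\mathbf F_2^s$. For any $w$, the vector $\sum_jw_ja_j$ is therefore a sum of at most $4t$ vectors $a_j$ with distinct indices outside $H$. Flipping these coordinates of $w$ gives the point required in (ii).

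The number of sets $H$ of size $h$ is at most $(400e)^{n/400}\le e^{n/50}$, and every smaller set is contained in one of them. So (ii) fails with probability at most $e^{n/50-n/32}<1/2$. Some choice of the vectors satisfies both (i) and (ii). □

We need some more notation. For a row $c$, let $S(c)$ be its support. Define $\sigma(c)\in\mathbf E^n$ by $\sigma_j(c)=1$ if and only if $c_j<0$. The *loss* of a point $x$ is

$$L_c(x)=cx-c\,\sigma(c)=\sum_{j:\ x_j\ne\sigma_j(c)}|c_j|.$$

The points of zero loss form the subcube $Q(c)$ of points agreeing with $\sigma(c)$ on $S(c)$. Call $c$ *cubical* if $Q(c)$ meets $X$. In this case $F(c)=X\cap Q(c)$.

If a point $z$ lies outside each of at most $m$ subcubes, we may choose one violated coordinate for each of them. Every point agreeing with $z$ on the chosen coordinates also lies outside all these subcubes. We call this set of at most $m$ coordinates a *certificate* for $z$.

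Let $T_k(c)$ be the index set of $k$ entries of $c$ of largest absolute value, with ties broken arbitrarily. Then

$$|c_j|\le k^{-\alpha}\|c\|_p\qquad\text{for } j\notin T_k(c).\tag{8}$$

Finally, as in Emelichev and Nikulin (2018), we shall favour a point $x$ by adding a multiple of the row $\xi(x)$ with entries $1-2x_j$. It satisfies

$$\|\xi(x)\|_p=n^\alpha,\qquad \xi(x)(y-x)=d(x,y)\quad\text{for } y\in\mathbf E^n.\tag{9}$$

**Lemma 3** *Let $G,t,h$ be as in Lemma 2, and let $1\le k\le\min\{h,|S(c)|\}$. If $x$ minimizes $c$ over $G$ or over $\mathbf E^n$, then $d_{T_k(c)}(x,\sigma(c))\le4t$.*

**Proof** Let $\theta>0$ be the smallest value of $|c_j|$ on $T_k(c)$. Property (ii), with $w=\sigma(c)$ and $H=T_k(c)$, gives a point of $G$ with loss at most $4t\theta$. Hence $\theta\,d_{T_k(c)}(x,\sigma(c))\le L_c(x)\le4t\theta$. □

The next theorem shows that the exponent $\gamma$ in (5) is best possible.

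**Theorem 2** *For $1\le m\le n$ and $p\in[1,\infty]$, there is a feasible set $X\subseteq\mathbf E^n$ on which every non-trivial problem $Z^m(C)$ satisfies*

$$\rho^m(p,q)=O\big((m/n)^\gamma\big)\,\eta^m(p).$$

**Proof** Put $\mu=m/n$, $\tau=\mu^{\beta/(1+\alpha)}$ and $t=\lceil\tau n\rceil$. Then

$$m\le\tau n\le t\le2\tau n,\qquad \tau^\alpha=\mu^\beta/\tau=\mu^\gamma.\tag{10}$$

If $t>10^{-5}n$, then $\mu^\gamma\ge\tau>10^{-5}/2$, and by (1) any $X$ will do. Otherwise, let $X=G$ be given by Lemma 2. Consider a non-trivial problem on $X$, and let $c$ be a row of $C$ with norm $\eta=\eta^m(p)$.

*Step 1: a non-extreme solution close to $\sigma(c)$.* Take $z\in X\setminus E^m(C)$. It lies outside $Q(C_i)$ for each cubical row $C_i$. Let $J$ be a certificate for this, so $|J|\le m$. Put $k=\lfloor h/4\rfloor$ and $H=J\cup T_k(c)$. Then $|H|\le t+h/4\le h/2$.

Define a random point $w$ as follows. It agrees with $z$ on $J$ and with $\sigma(c)$ on $H\setminus J$. Each coordinate outside $H$ differs from that of $\sigma(c)$ independently with probability $\pi=40t/h<1/2$.

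Let $C_i$ be a non-cubical row. At least $h/2$ indices of $T_h(C_i)$ lie outside $H$, and at each of them $w$ differs from $\sigma(C_i)$ with probability at least $\pi$. By (7), the inequality

$$d_{T_h(C_i)}(w,\sigma(C_i))>10t\tag{11}$$

fails with probability at most $e^{-5t/2}$. It fails for some non-cubical row with probability at most $te^{-5t/2}<1/2$. By Markov's inequality, with probability at least $1/2$ the point $w$ differs from $\sigma(c)$ in at most $2\pi n=O(t)$ coordinates outside $H$. Fix a point $w$ that has this property and satisfies (11) for all non-cubical rows.

By (ii), some $x\in X$ agrees with $w$ on $H$ and has $d(x,w)\le4t$. It minimizes no cubical row, since it agrees with $z$ on $J$. If $C_i$ is non-cubical, then $|S(C_i)|>h$ by (ii), and (11) gives $d_{T_h(C_i)}(x,\sigma(C_i))>6t$. By Lemma 3, $x\notin F(C_i)$. Thus $x\notin E^m(C)$.

*Step 2: making $x$ optimal.* The set $W=\{j\notin J:\ x_j\ne\sigma_j(c)\}$ is disjoint from $T_k(c)$ and has $O(t)$ elements. Let $\bar c$ be obtained from $c$ by setting the entries in $W$ to zero. Since $k=\Theta(n)$, inequality (8) gives

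$$\|c-\bar c\|_p=O\big((t/n)^\alpha\big)\,\eta .$$

On the support of $\bar c$, the point $x$ can differ from $\sigma(c)$ only within $J$. So for every $y\in X$,

$$\bar c(x-y)\le\sum_{j\in J}|c_j|\le m^\beta\eta .$$

By (i) and (9), $x$ minimizes the row $\bar c+(m^\beta\eta/t)\,\xi(x)$ over $X$. Using (2) and (10), we obtain

$$\frac{\rho^m(p,q)}{\eta}\le\frac{r(c,x)}{\eta}\le O\big((t/n)^\alpha\big)+\frac{m^\beta n^\alpha}{t}=O(\mu^\gamma).\qquad\square$$

A different feasible set shows that (4) is sharp for one criterion, and also for linearly many criteria of equal norm.

**Theorem 3** *For every $n\ge10^6$ there is a feasible set $X\subseteq\mathbf E^n$ such that, for all $p\in[1,\infty]$ and $m\le10^{-6}n$, every non-trivial problem $Z^m(C)$ on $X$ satisfies*

$$\rho^m(p,q)=O(n^{-\nu})\max_{i\in N_m}\|C_i\|_p .$$

**Proof** Put $l=\lfloor n/2\rfloor$ and $t=\lfloor10^{-5}l\rfloor$. Then $t\ge5$, $t\ge m$ and $t=\Theta(n)$. By padding, it suffices to construct the set in dimension $2l$. Let $G\subseteq\mathbf E^l$ be given by Lemma 2, and put

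$$X=(G\times\mathbf E^l)\cup(\mathbf E^l\times G).$$

Denote the two blocks of indices by $I_1,I_2$, and write $x=(x^1,x^2)$ accordingly. For a non-trivial problem on $X$, put

$$M=\max_i\|C_i\|_p,\qquad \sigma^i=\sigma(C_i),\qquad S_i^b=S(C_i)\cap I_b\quad(b=1,2).$$

Call an entry of $C$ *light* if its absolute value is at most $t^{-\alpha}M$. By (8), each row has at most $t$ entries that are not light.

We shall find a row $c$ of $C$ and a point $x\in X\setminus E^m(C)$ such that $r(c,x)$ is $O(n^{-\alpha})M$ or $O(n^{-\beta})M$. By (2), this proves the theorem.

**Case 1: $|S_i^b|>20t$ for all $i$ and $b$.** Apply (7) to a uniformly random point. Since $2me^{-5t/4}<1$, there is $z\in\mathbf E^{2l}$ with

$$d_{S_i^b}(z,\sigma^i)>5t\qquad\text{for all } i,b .$$

Let $y$ be a point of $E^m(C)$ nearest to $z$, and let $c=C_i$ be a row with $y\in F(c)$. By symmetry, assume $y^1\in G$. Since $\{y^1\}\times\mathbf E^l\subseteq X$, the point $y$ agrees with $\sigma^i$ on $S_i^2$. Hence there is $j\in S_i^2$ such that $y_j\ne z_j$ and $c_j$ is light. Flip coordinate $j$ of $y$. The resulting point $x$ is feasible and is nearer to $z$, so it is not extreme.

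Put $\lambda=L_c(y)$ and $\varepsilon=\min\{\lambda,|c_j|\}$. The entries contributing to $L_c(y)$ all lie in $I_1$. Form $\tilde c$ from $c$ by moving these entries towards zero by a total amount $\varepsilon$, without reversing any sign, and by setting entry $j$ to zero. Then $\|\tilde c-c\|_p\le2|c_j|$. The function

$$\tilde L(v)=\tilde c(v-\sigma^i)=\sum_{k:\ v_k\ne\sigma^i_k}|\tilde c_k|$$

is non-negative, and $\tilde L(x)=\lambda-\varepsilon$. If $\varepsilon=\lambda$, then $x\in F(\tilde c)$.

Otherwise $\varepsilon=|c_j|$. Take any $v\in X$, and choose $b$ with $v^b\in G$. Block $b$ contributes at least $\lambda$ to $L_c(v)$, because replacing the other block of $v$ by that of $\sigma^i$ gives a feasible point. In passing from $c$ to $\tilde c$, the contribution of either block decreases by at most $\varepsilon$. So $\tilde L(v)\ge\lambda-\varepsilon$, and again $x\in F(\tilde c)$.

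In both situations, $r(c,x)\le2t^{-\alpha}M=O(n^{-\alpha})M$.

**Case 2: some $S_i^b$ has at most $20t$ elements.** By symmetry, assume $|S_1^1|\le20t$. Call a row $C_i$ *short* if $|S_i^1|\le200t$, and *long* otherwise. By (ii), short rows are cubical. Let $U$ be the union of the subcubes $Q(C_i)$ over the short rows. For $v\notin U$, let $J(v)$ be a certificate for $v$, so $|J(v)|\le t$.

Take $z^0\in X\setminus E^m(C)$. Then $z^0\notin U$. Put $P=S_1^1\cup J(z^0)$, so $|P|\le21t$. Whenever $|S_i^b|>200t$, let $T_i^b$ be the index set of $200t$ entries of largest absolute value in block $b$ of $C_i$. Let $z$ agree with $z^0$ on $J(z^0)$, and choose its other coordinates uniformly at random. We have $|T_i^b\setminus P|\ge160t$ and $2me^{-10t}<1$. By (7), we can therefore fix $z\notin U$ such that

$$d_{T_i^b\setminus P}(z,\sigma^i)>40t\qquad\text{whenever } |S_i^b|>200t.\tag{12}$$

Let $\Gamma$ be the subcube of points agreeing with $z$ on $I_1\setminus P$. We claim that

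$$x\in X\setminus U\ \text{ and }\ d(x,\Gamma)\le9t\quad\Longrightarrow\quad x\notin E^m(C).\tag{13}$$

Such a point minimizes no short row, since it is outside $U$. Suppose it minimizes a long row $C_i$. Then $x^1$ minimizes the first block of $C_i$ over $\mathbf E^l$ if $x^2\in G$, and over $G$ otherwise. Lemma 3 gives $d_{T_i^1}(x,\sigma^i)\le4t$, whereas (12) gives $d_{T_i^1}(x,\sigma^i)>31t$. This proves (13).

Since $S_1^1\subseteq P$, the subcube $\Gamma$ meets $Q(C_1)\subseteq U$. Let $y$ be a point of $\Gamma\cap U$ nearest to $z$, and let $c=C_i$ be a short row with $y\in Q(c)$. We have $y\ne z$. Flipping any coordinate of $y$ in which it differs from $z$ produces a point of $\Gamma\setminus U$.

*Case 2a: $|S_i^2|>200t$.* By (12), there is $j\in S_i^2$ such that $y_j\ne z_j$ and $c_j$ is light. Flip this coordinate of $y$ to obtain $w\in\Gamma\setminus U$. Apply (ii) to the first block of $w$, protecting the at most $201t$ indices of $S(c)\cup J(w)$ in that block. This gives $x\in X\setminus U$ with $d(x,w)\le4t$. By (13), $x$ is not extreme. On $S(c)$, it differs from $\sigma^i$ only at $j$, so it becomes optimal when $c_j$ is set to zero. Hence $r(c,x)\le t^{-\alpha}M=O(n^{-\alpha})M$.

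*Case 2b: $|S_i^2|\le200t$.* Take any $j$ with $y_j\ne z_j$, and flip this coordinate of $y$ to obtain $w\in\Gamma\setminus U$. Since $w\notin Q(c)$, we have $j\in S(c)$. Let $I_b$ be the block containing $j$, and let $I_{b'}$ be the other block.

The set $H=S(c)\cup J(w)$ has at most $201t$ indices in each block. Apply (ii) to both blocks of $w$, protecting $H$, to obtain a point of $G\times G$. Then flip $t'=\lfloor t/2\rfloor$ coordinates in $I_{b'}\setminus H$. The resulting point $x$ agrees with $w$ on $H$ and satisfies

$$d(x,w)\le9t,\qquad x^b\in G,\qquad d(x^{b'},G)\ge t',$$

where the last inequality follows from (i). By (13), $x\in X\setminus E^m(C)$. Moreover, $L_c(x)=|c_j|$.

Take any $v\in X$. If $v_j=x_j$, then $cv\ge cx$. If $v_j\ne x_j$, then $cv\ge cx-|c_j|$ and $d(v,x)\ge t'$. Indeed, in this situation either $v^b$ is a word of $G$ different from $x^b$, or $v^{b'}\in G$. By (9), $x$ minimizes $c+(|c_j|/t')\,\xi(x)$ over $X$. Hence

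$$r(c,x)\le Mn^\alpha/t'=O(n^{-\beta})M.\qquad\square$$

Together, the three theorems give the orders announced in the introduction.

**Corollary 1** *Let $p\in[1,\infty]$.*

*(a) $K_\infty(n,1,p)=\Theta(n^{-\nu})$.*

*(b) $K_\infty(n,m,p)=\Theta((m/n)^\gamma)$ for $2\le m\le n$, and $K_\infty(n,m,p)=1$ for $m>n$.*

*(c) $K_1(n,m,p)=\Theta(n^{-\nu})$ for $1\le m\le10^{-6}n$.*

*(d) If $p\le2$ and $2\le m\le10^{-6}n$, then for every $R\ge1$,*

$$K_R(n,m,p)=\Theta\big(\min\{Rn^{-\beta},\ (m/n)^\gamma\}\big).$$

**Proof** The lower bounds follow from Theorem 1 and monotonicity in $m$. The upper bounds in (b) follow from Theorem 2 and (1). Theorem 3 gives $K_R(n,m,p)=O(Rn^{-\nu})$ for $m\le10^{-6}n$, which proves (c). It also proves (a), since $R$ is irrelevant for $m=1$ and (1) covers $n<10^6$. For (d), note that $\nu=\beta$ when $p\le2$, and take the better of the two feasible sets. □

For example, with two criteria and the Euclidean norm, a relative radius of order $n^{-1/6}$ can be guaranteed on every feasible set exactly when the norms of the criteria may differ by a factor of order at least $n^{1/3}$.

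Padding extends the constructions to the full upper bound $\psi^m(p)$ in (1).

**Corollary 2** *(a) For $1\le m\le n$ and $p\in[1,\infty]$, there is a feasible set $X\subseteq\mathbf E^n$ on which every non-trivial problem satisfies*

$$\rho^m(p,q)=O\big((m/n)^{\alpha\beta/2}\big)\,\psi^m(p).$$

*(b) For $m=1$ and $p\le2$, there is a feasible set $X\subseteq\mathbf E^n$ on which every non-trivial problem satisfies*

$$\rho^1(p,q)=O(n^{-\alpha\beta})\,\psi^1(p).$$

*The order in (b) is best possible: every feasible set admits a non-trivial problem with $\rho^1(p,q)\ge n^{-\alpha\beta}\psi^1(p)$.*

**Proof** Suppose that $X$ is obtained by padding a subset of $\mathbf E^k$. Applying (1) in dimension $k$ gives

$$\rho^m(p,q)\le(k/n)^\alpha\cdot n^\alpha\phi^m(\infty).$$

For (a), put $\mu=m/n$ and pad the set of Theorem 2 from dimension $k=\lceil n\mu^{\beta/2}\rceil\ge m$. Then $(k/n)^\alpha\le2\mu^{\alpha\beta/2}$ and $(m/k)^\gamma\le\mu^{\alpha\beta/2}$. So the radius is at most $O(\mu^{\alpha\beta/2})$ times each of the two terms in $\psi^m(p)$.

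For (b), pad a set realizing Corollary 1(a) from dimension $k=\lceil n^\alpha\rceil$. Here $(k/n)^\alpha\le2n^{-\alpha\beta}$ and $k^{-\nu}=k^{-\beta}\le n^{-\alpha\beta}$.

For the last assertion, take $C=\mathbf e_j$, where $x_j$ is not constant on $X$. Let $\delta$ be the largest Hamming distance from a feasible point to $F(\mathbf e_j)$. Then $\phi^1(p)=\delta^{-\beta}$ and $\phi^1(\infty)=1/\delta$. Hence

$$\psi^1(p)=\min\{n^\alpha/\delta,\ 1\}\le(n^\alpha/\delta)^\beta\le n^{\alpha\beta}\rho^1(p,q).\qquad\square$$

The following example shows why the guarantees of Theorem 1 are stated for Boolean sets. For general integer sets, no such guarantee in terms of $n$ and $m$ holds in the Euclidean norm.

**Example 1** Let $0<\varepsilon<1/m$, and let $X\subset\mathbf Z^2$ be the vertex set of a convex polygon whose exterior angles are all less than $\varepsilon$. Such a polygon is obtained by scaling a rational approximation of a regular polygon with many sides. A non-trivial problem on $X$ has at most $2m$ extreme solutions. The directions for which one of them is optimal have total angle less than $2m\varepsilon$. So rotating the shortest row through some angle of at most $2m\varepsilon$ creates a new extreme solution. Thus $\rho^m(2,q)\le2m\varepsilon\,\eta^m(2)$ for every non-trivial problem on $X$.

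## 5. Conclusion

We have determined, up to absolute constants, the largest factor by which knowledge of a Boolean feasible set can improve the bound $\rho^m(p,q)\le\eta^m(p)$. For $p=1$ and $p=\infty$, no improvement is possible on any feasible set. For every other fixed $p$, some feasible sets admit a relative radius bounded away from zero only when the number of criteria is proportional to $n$. For these norms the exponent changes between one and two criteria. As long as $m\le10^{-6}n$, this change requires criteria of unequal norm.

Several questions remain open. We have not determined $K_R(n,m,p)$ for intermediate $R$ when $p>2$, nor $K_1(n,m,p)$ when $m$ is much larger than $n$. For the combined bound $\psi^m(p)$, we have proved a positive exponent to be sharp only for $m=1$ and $1<p\le2$. Finally, Lemma 2 is probabilistic and its constants are large. It would be interesting to find explicit feasible sets with the same behaviour, especially ones over which linear optimization takes polynomial time.
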